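# A short proof that single-qubit measurements are near-optimal for pure-state metrology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Chen, Huang, Preskill and Zhou showed that adaptive single-qubit measurements attain the quantum Cramér–Rao bound up to a factor $4n$, for every pure state of $n$ qubits and any number of parameters. Their proof passes through quantum state certification. We give a direct proof for the same measurement, using one induction and one application of the Cauchy–Schwarz inequality. The induction splits a tangent vector exactly among the $3n$ measurement settings. It yields an estimator whose error matrix equals $3n$ times the quantum bound, and this factor is sharp for the protocol. In independent appendices we reprove the other guarantees of Mao et al., obtaining the explicit overhead $3+\varepsilon$ for random Pauli measurements on Haar-random states.

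---

***Introduction.—*** The precision with which parameters can be read from a quantum state is limited by the quantum Cramér–Rao bound (CRB). For one parameter a suitable measurement attains the bound [1], and for pure states it can be built from adaptive single-qubit measurements [2]. For several parameters the optimal measurements may be incompatible. On pure states this costs only a constant factor if entangling measurements are available, such as Fisher-symmetric measurements [3] or random Clifford measurements [4].

Mao et al. [5] showed how little is lost without entangling measurements. Their main theorem, for the adaptive decision-tree protocol, bounds the overhead by $4n$ for *every* pure state. The measurement comes from the certification test of Gupta, He and O'Donnell [6]. The proof first shows that this test is sound and then converts soundness into Fisher information. The conclusion, however, concerns only a state and its first derivatives. This suggests a question:

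> *Can the guarantee be read directly from the tangent space of the state?*

We show that it can. The complete proof consists of Eqs. (1) and (2) below and Appendix A. It invokes no outside result and covers states with vanishing amplitudes. Appendices B and C treat the other guarantees of Ref. [5] and are not needed for the main theorem.

***Quantum metrology.—*** Let $\psi(\theta)$ be a differentiable family of unit vectors on $n$ qubits, with $\theta\in\mathbb R^m$. All quantities are evaluated at a point $\theta^0$, and $\psi=\psi(\theta^0)$. Measurements may depend on $\theta^0$ but are held fixed when we differentiate.

Define the tangent vectors $\phi_j=\partial_j\psi-\langle\psi|\partial_j\psi\rangle\psi$, which are orthogonal to $\psi$. The quantum Fisher information matrix, and the classical Fisher information matrix of a POVM $\{M_y\}$ with outcome probabilities $p_y$, are

$$
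J_{jj'}=4\operatorname{Re}\langle\phi_j|\phi_{j'}\rangle,\qquad
I_{jj'}=\sum_{y:\,p_y>0}\frac{\partial_jp_y\,\partial_{j'}p_y}{p_y}.
$$

An estimator $\hat\theta$ is locally unbiased if $\mathbb E\hat\theta=\theta^0$ and $\partial_j\mathbb E\hat\theta_{j'}=\delta_{jj'}$. The quantum CRB bounds its mean squared error matrix from below by $J^{-1}$. A POVM has *overhead* $C$ if $I\succeq J/C$. For invertible $J$ this is the statement $I^{-1}\preceq CJ^{-1}$ used in Ref. [5].

It suffices to treat one direction $v\in\mathbb R^m$ at a time. Write $\phi=\sum_jv_j\phi_j$, so that $v^TJv=4\|\phi\|^2$, and let $\partial_v$ or a dot denote the derivative along $v$. Since $\langle\psi|\dot\psi\rangle$ is purely imaginary, every fixed Hermitian $A$ satisfies

$$
\partial_v\langle\psi(\theta)|A|\psi(\theta)\rangle=2\operatorname{Re}\langle\phi|A\psi\rangle. \tag{1}
$$

If $p_y=0$, then $M_y\psi=0$ and so $\dot p_y=0$. Cauchy–Schwarz therefore gives, for every real function $f$ of the outcome,

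$$
\Big(\sum_yf(y)\,\dot p_y\Big)^2\le\Big(\sum_yf(y)^2p_y\Big)\,v^TIv. \tag{2}
$$

***Relation to quantum state certification.—*** The existing proof of the main theorem, the only one we know, has three stages.

1. A potential is built from averaged conditional fidelities. Its increments are computed and compared with the rejection probabilities of a test [6].
2. The resulting soundness inequality is differentiated twice, which compares $J$ with the averaged quantum Fisher information of the post-measurement states [5].
3. A classical-shadow estimator is weighted by the inverse of that average, and its covariance is computed from third moments of the Clifford group [4, 5].

We replace all three by a pair of identities. For each tangent vector $\phi$ we construct one observable $A_s$ per measurement setting $s$, measurable in that setting, such that

$$
\sum_sA_s\psi=\phi,\qquad\sum_s\|A_s\psi\|^2=\|\phi\|^2. \tag{3}
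$$

When $f$ is the measured value of $A_s$, these identities evaluate the two sums in Eq. (2).

Our construction keeps the qubit-by-qubit recursion of Ref. [6], and the quantity $\|w\|^2$ in Appendix A corresponds to the "fidelity gap" there. The saving is that this quantity never has to be computed or bounded. We only need a certain inner product to vanish, and it vanishes because it is the same at every leaf of the decision tree and sums to zero.

***Protocols.—*** The adaptive protocol picks a qubit at random and measures it in a random Pauli basis. The earlier qubits are measured in the computational basis. The later ones are measured in a decision-tree basis in which both branches of the chosen qubit give uniformly distributed outcomes.

**Theorem 1** (Adaptive decision-tree protocol; informal). *This protocol has overhead $3n$ for every pure state and any number of parameters.*

The formal version is Theorem S1. Mao et al. state the factor $4n$, although their covariance formula also gives $3n$ when specialized to one qubit.

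The other results of Ref. [5] also have direct proofs. Appendix B derives the general passage from certification to metrology, and the non-adaptive protocol, by applying soundness to the tangent vector itself. Appendix C proves the following theorem, which Mao et al. deduce with an unspecified constant from the certification theorems of Refs. [7, 8].

**Theorem 2** (Randomized Pauli protocol; informal). *For each $\varepsilon>0$, measuring every qubit in a random Pauli basis has overhead $3+\varepsilon$ on all but an $e^{-\Omega(n)}$ fraction of pure states.*

***Phase estimation example.—*** The factor in Theorem 1 is attained. Take $\theta^0=0$ and

$$
\psi(\theta)=\big(\cos\tfrac\pi8\,|0\rangle+e^{i\theta}\sin\tfrac\pi8\,|1\rangle\big)\otimes|+\rangle^{\otimes(n-1)}.
$$

The first qubit has Bloch vector $(\cos\theta,\sin\theta,1)/\sqrt2$, so $J=1/2$. Only the setting that measures this qubit in the $Y$ basis responds to first order, and its Fisher information is $1/2$. Hence $I=J/(3n)$, whichever decision trees are used.

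***Summary and outlook.—*** The linear overhead of the decision-tree protocol is the number of its settings. Together the settings reproduce each tangent vector without loss, and each is used with probability $1/(3n)$. The example shows that a smaller worst-case overhead requires a different protocol. We leave open whether some adaptive single-qubit protocol has constant overhead on all pure states.

---

## Appendix A: Adaptive decision-tree protocol

### 1. Results and remarks

Call a vector *flat* in an orthonormal basis if all its coordinates have the same modulus. The flat vectors are the multiples of phase states, including zero.

Any two vectors on the same qubits are flat in a common *decision-tree basis*, that is, a basis measured by adaptive single-qubit measurements. We recall the argument of Refs. [2, 6]. Measure the first qubit along an axis perpendicular to its Bloch vectors in the two states, where a zero vector imposes no constraint. Each outcome halves both squared norms. Repeat with the next qubit in each branch.

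For a bit string $x$, let $\psi_x=(\langle x|\otimes\mathbf 1)\psi$, without normalization. For each $x$ of length less than $n$, fix an orthonormal basis $\mathcal T_x$ in which $\psi_{x0}$ and $\psi_{x1}$ are both flat. When no qubits remain, $\mathcal T_x$ is the basis $\{1\}$ of $\mathbb C$.

The protocol of Ref. [5] draws $k\in\{1,\dots,n\}$ and $\alpha\in\{X,Y,Z\}$ uniformly and measures in the basis

$$
\mathcal B_{k\alpha}=\big\{\,|x\rangle\otimes|{\pm_\alpha}\rangle\otimes|\ell\rangle\;:\;x\in\{0,1\}^{k-1},\ \ell\in\mathcal T_x\,\big\},
$$

where $|{\pm_\alpha}\rangle$ are the eigenvectors of the Pauli matrix $\sigma_\alpha$.

**Theorem S1.** *For every family $\psi(\theta)$ and every such choice of the bases $\mathcal T_x$, this protocol satisfies*

$$
I\succeq \frac{J}{3n}.
$$

*If $J$ is invertible, then $I^{-1}\preceq3nJ^{-1}\preceq4nJ^{-1}$, and there is a locally unbiased estimator with mean squared error matrix exactly $3nJ^{-1}$.*

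### 2. Performance guarantee

**Lemma S2** (Splitting a tangent vector). *Let $\psi\ne0$, not necessarily normalized, and let $\phi\perp\psi$. There are Hermitian operators $A_{k\alpha}$, diagonal in $\mathcal B_{k\alpha}$ and real-linear in $\phi$, such that*

$$
\sum_{k,\alpha}A_{k\alpha}\psi=\phi,\qquad\sum_{k,\alpha}\|A_{k\alpha}\psi\|^2=\|\phi\|^2 .
$$

*Proof.* We use induction on $n$. For $n=0$ we have $\phi=0$ and the sums are empty. For $n\ge1$ write

$$
\phi=w+\chi,\qquad w=\sum_{b=0,1}|b\rangle\otimes w_b,\qquad\chi=\sum_{b=0,1}|b\rangle\otimes\chi_b,
$$

where $w_b$ is a multiple of $\psi_b$ and $\chi_b\perp\psi_b$. If $\psi_b=0$, we instead put the whole branch into $w_b$ and set $\chi_b=0$. Then $\|\phi\|^2=\|w\|^2+\|\chi\|^2$. Also $w\perp\psi$, because $\phi$ and $\chi$ are orthogonal to $\psi$.

*The settings with $k\ge2$ produce $\chi$.* These settings read the first bit $b$ and then run the $(n-1)$-qubit protocol for $\psi_b$. Let $A^{(b)}_{k\alpha}$ be the operators given by induction for the pair $(\psi_b,\chi_b)$, or zero if $\psi_b=0$. The operators

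$$
A_{k\alpha}=\sum_b|b\rangle\langle b|\otimes A^{(b)}_{k-1,\alpha}\qquad(k\ge2)
$$

contribute $\chi$ to the first sum and $\|\chi\|^2$ to the second.

*The settings with $k=1$ produce $w$.* Expand the last $n-1$ qubits in the basis $\mathcal T_\emptyset$:

$$
\psi=\sum_\ell a_\ell\otimes|\ell\rangle,\qquad w=\sum_\ell u_\ell\otimes|\ell\rangle,\qquad a_\ell,u_\ell\in\mathbb C^2 .
$$

Each $\psi_b$ is flat, and $w_b$ is a multiple of $\psi_b$ unless $\psi_b=0$. So neither of the numbers

$$
\|a_\ell\|^2=\sum_b|\langle\ell|\psi_b\rangle|^2,\qquad
\langle a_\ell|u_\ell\rangle=\sum_b\langle\psi_b|\ell\rangle\langle\ell|w_b\rangle
$$

depends on $\ell$. Their sums over $\ell$ are $\|\psi\|^2>0$ and $\langle\psi|w\rangle=0$. Hence $a_\ell\neq0$ and $u_\ell\perp a_\ell$ for every $\ell$.

The Hermitian matrix $(|u_\ell\rangle\langle a_\ell|+|a_\ell\rangle\langle u_\ell|)/\|a_\ell\|^2$ is therefore traceless and maps $a_\ell$ to $u_\ell$. Write it as $\sum_\alpha c_{\ell\alpha}\sigma_\alpha$ with real $c_{\ell\alpha}$, and set

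$$
A_{1\alpha}=\sigma_\alpha\otimes\sum_\ell c_{\ell\alpha}|\ell\rangle\langle\ell| .
$$

Then $\sum_\alpha A_{1\alpha}\psi=w$. The three operators anticommute, so $\sum_\alpha\|A_{1\alpha}\psi\|^2=\|w\|^2$. Every step is real-linear in $\phi$. ∎

*Proof of Theorem S1.* Apply the lemma to $\phi=\sum_jv_j\phi_j$. For an outcome $y=(k,\alpha,e)$ with $e\in\mathcal B_{k\alpha}$, let $f(y)$ be the eigenvalue of $A_{k\alpha}$ on $e$. By Eq. (1) and the lemma,

$$
\sum_yf(y)\dot p_y=\frac{2\|\phi\|^2}{3n},\qquad\sum_yf(y)^2p_y=\frac{\|\phi\|^2}{3n}.
$$

Equation (2) gives $v^TIv\ge4\|\phi\|^2/(3n)=v^TJv/(3n)$, the case $\phi=0$ being trivial. This is the claimed bound.

For the estimator, let $f_j$ be the function obtained from $\phi_j$. The first identity of the lemma gives $\mathbb Ef_j=0$ and $\partial_{j'}\mathbb Ef_j=J_{jj'}/(6n)$. Polarizing the second gives $\mathbb E[f_jf_{j'}]=J_{jj'}/(12n)$. Thus $\hat\theta=\theta^0+6nJ^{-1}(f_1,\dots,f_m)^T$ is locally unbiased, with error matrix $3nJ^{-1}$. ∎

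## Appendix B: Conditional fidelity estimation and the non-adaptive protocol

### 1. Results and remarks

A conditional fidelity estimation test [5] measures $n-r$ qubits and compares the remaining $r$ with the conditional target state. Put $D=2^r$. We describe the first stage, including its random choices, by maps $K_y:\mathbb C^{2^n}\to\mathbb C^D$ with $\sum_yK_y^\dagger K_y=\mathbf 1$.

Let $a_y=K_y\psi$, and let $Q_y$ project onto $a_y^\perp$. A pure lab state $\phi$ fails the comparison with probability

$$
\kappa(\phi)=\sum_{y:\,a_y\ne0}\|Q_yK_y\phi\|^2 .
$$

Soundness with certification gap $\Delta$, applied to lab states orthogonal to the target, says that

$$
\kappa(\phi)\ge\|\phi\|^2/\Delta\qquad\text{for all }\phi\perp\psi. \tag{B1}
$$

Outcomes with $a_y=0$ have no conditional target state. They also carry no Fisher information, so they must be left out of $\kappa$.

**Lemma S3** (From certification to metrology). *If (B1) holds, then the first stage followed by a random Clifford measurement has overhead $c\Delta$, where $c=4(D+1)/(D+2)<4$.*

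The non-adaptive protocol [5, 9] measures one random qubit in a random Pauli basis and the others in the computational basis. Let $\pi(x)=|\langle x|\psi\rangle|^2$. Consider the reversible chain on $\{0,1\}^n$ that moves from $x$ to each neighbor $x'$ with probability $\pi(x')/[n(\pi(x)+\pi(x'))]$. Let $\tau$ be the inverse of its spectral gap.

**Corollary S4.** *If $\pi$ has full support, the non-adaptive protocol has overhead $3\tau$.*

Some support condition is necessary. At $|0\cdots0\rangle$ with $n\ge2$, this protocol has no Fisher information in the direction $|1\cdots1\rangle$.

### 2. Performance guarantee

We use a shadow estimate as the function in Eq. (2), as in Refs. [4, 5, 10].

*Proof of Lemma S3.* Write the Clifford POVM as $\{\mu|e\rangle\langle e|\}$. It is a 3-design [11]: for $t=2,3$, the operator $\mu\sum_e(|e\rangle\langle e|)^{\otimes t}$ is the sum of all permutations of the $t$ factors, divided by $(D+1)\cdots(D+t-1)$. For traceless Hermitian $H$ and $h(e)=(D+1)\langle e|H|e\rangle$, this gives

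$$
\mu\sum_eh(e)|e\rangle\langle e|=H,\qquad
\mu\sum_eh(e)^2|e\rangle\langle e|=\frac{D+1}{D+2}\big(\operatorname{Tr}(H^2)\mathbf 1+2H^2\big).
$$

For $a_y\ne0$ put $u_y=Q_yK_y\phi$ and $H_y=(|u_y\rangle\langle a_y|+|a_y\rangle\langle u_y|)/\|a_y\|^2$. Then $H_y$ is traceless, $H_ya_y=u_y$, and $\operatorname{Tr}H_y^2=2\|u_y\|^2/\|a_y\|^2$. For $a_y=0$ put $H_y=0$.

With $f(y,e)=(D+1)\langle e|H_y|e\rangle$ we obtain $\sum f\dot p=2\kappa(\phi)$ and $\sum f^2p=c\,\kappa(\phi)$. Equations (2) and (B1) now give $v^TIv\ge4\kappa(\phi)/c\ge v^TJv/(c\Delta)$. ∎

*Proof of Corollary S4.* Here $D=2$, so $c=3$ and the Clifford measurement is a random Pauli measurement. Put $q(x)=\langle x|\phi\rangle/\langle x|\psi\rangle$. Under $\pi$ it has mean zero and variance $\|\phi\|^2$. In $\mathbb C^2$, the squared distance from a vector $u$ to the line through $a$ is $|\det(a,u)|^2/\|a\|^2$. Summing over the edges of the hypercube gives

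$$
\kappa(\phi)=\frac1n\sum_{\{x,x'\}}\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}\,|q(x)-q(x')|^2 .
$$

This is the Dirichlet form of the chain, a connection due to Ref. [9] (see also Ref. [8]). By the variational formula for the spectral gap it is at least $\|\phi\|^2/\tau$. Apply Lemma S3. ∎

## Appendix C: Protocol for Haar-random states

### 1. Results and remarks

Let $e$ range over the $6^n$ tensor products of Pauli eigenvectors. The randomized Pauli measurement is the POVM $\{3^{-n}|e\rangle\langle e|\}$.

**Theorem S5.** *Fix $\varepsilon>0$. With probability $1-e^{-\Omega(n)}$ over a Haar-random $\psi$, this measurement satisfies $I\succeq(\frac13-\varepsilon)J$ simultaneously for all differentiable families through $\psi$.*

Equation (C1) below, and the idea of separating its quadratic part from the higher harmonics, appear in Li and Liu's treatment of mutually unbiased bases [10]. The division of Pauli strings into low and high weight follows Cao and Bai [12].

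We use two standard facts about Gaussian variables.

* **Wick's formula** [13]. The complex Hermite polynomials $H_{p,q}(z)={:}z^p\bar z^q{:}$ form an orthogonal basis of $L^2$ for the standard complex Gaussian. Take a product of such polynomials, evaluated at jointly circular Gaussians of unit variance. Its expectation is a sum over the matchings of each $z$ with a $\bar z$ from a different factor, and each matching contributes the product of its covariances. In particular, $\mathbb E[H_{p,q}(z)\overline{H_{p',q'}(z')}]=\delta_{pp'}\delta_{qq'}\,p!\,q!\,\rho^p\bar\rho^{\,q}$ with $\rho=\mathbb E[z\bar z']$.
* **Matrix Gaussian series** [14]. Let $V$ be a $d_1\times d_2$ linear combination of fixed complex matrices with independent standard real Gaussian coefficients. Then $\Pr(\|V\|^2\ge\eta)\le(d_1+d_2)e^{-\eta/(2s)}$, where $s=\max(\|\mathbb EVV^\dagger\|,\|\mathbb EV^\dagger V\|)$.

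### 2. Performance guarantee

*Proof of Theorem S5.* Let $d=2^n$ and $\psi=g/\|g\|$, where $g$ is a standard complex Gaussian vector. Put $z_e=\langle e|g\rangle$. These variables are almost surely nonzero, and $\mathbb E[z_e\bar z_{e'}]=\langle e|e'\rangle$. For a function $F$, define the matrix

$$
T[F]=3^{-n}\sum_eF(z_e)\,e\,e^T .
$$

Equation (1) and the identity $2(\operatorname{Re}\zeta)^2=|\zeta|^2+\operatorname{Re}\zeta^2$ give

$$
v^TIv=2\|\phi\|^2+2\operatorname{Re}\big(\phi^\dagger\,T[z/\bar z]\,\bar\phi\big). \tag{C1}
$$

Under $z\mapsto e^{it}z$, the function $z/\bar z$ is multiplied by $e^{2it}$ and $H_{p,q}$ by $e^{i(p-q)t}$. So only the polynomials $H_{q+2,q}$ occur in the expansion of $z/\bar z$. The first two are $z^2$ and $H_{3,1}=z^2(|z|^2-3)$. Taking inner products with them gives

$$
z/\bar z=\tfrac12z^2-\tfrac16H_{3,1}+R,
$$

where $\mathbb E|R|^2\le1$ and $R$ contains only degrees at least 6. We bound the three terms in turn, with $\eta=2\varepsilon/3$. For a single qubit we will use

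$$
\sum_{e,e'}|\langle e|e'\rangle|^{2k}=6+24\cdot2^{-k}\qquad(k\ge1). \tag{C2}
$$

**Degrees six and higher.** Wick's formula gives $|\mathbb E[R(z_e)\overline{R(z_{e'})}]|\le|\langle e|e'\rangle|^6$. Hence, in the Frobenius norm,

$$
\mathbb E\|T[R]\|_F^2\le9^{-n}\sum_{e,e'}|\langle e|e'\rangle|^8=(5/6)^n .
$$

By Markov's inequality, $\|T[R]\|\le\eta$ with probability $1-e^{-\Omega(n)}$.

**Degree four.** For $T=T[H_{3,1}]$, expand $\mathbb E\operatorname{Tr}(TT^\dagger TT^\dagger)$ by Wick's formula. There are at most $8!$ matchings. The contribution of each has modulus at most

$$
3^{-4n}\sum_{e_1,\dots,e_4}\ \prod_{i<j}|\langle e_i|e_j\rangle|^{m_{ij}},
$$

where the multigraph $(m_{ij})$ consists of the matching together with the 4-cycle coming from the trace. Every vertex has degree 6. This forces

$$
m_{12}=m_{34}=a,\qquad m_{23}=m_{14}=b,\qquad m_{13}=m_{24}=c,\qquad a+b+c=6,
$$

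and the 4-cycle ensures $a,b\ge1$.

The sum factorizes over qubits as $\lambda^n$, where $\lambda=3^{-4}\sum A^aB^bC^c$ is a sum over four single-qubit eigenvectors and

$$
A=|\langle e_1|e_2\rangle\langle e_3|e_4\rangle|,\quad
B=|\langle e_2|e_3\rangle\langle e_1|e_4\rangle|,\quad
C=|\langle e_1|e_3\rangle\langle e_2|e_4\rangle| .
$$

By (C2), each of $A^6,B^6,C^6$ sums to $9^2=3^4$. The AM–GM inequality gives $A^aB^bC^c\le(aA^6+bB^6+cC^6)/6$, strictly when $e_1=e_2\perp e_3=e_4$. So $\lambda<1$ for each of the finitely many triples $(a,b,c)$. Thus $\mathbb E\|T\|^4\le e^{-\Omega(n)}$, and $\|T\|\le\eta$ with probability $1-e^{-\Omega(n)}$.

**Degree two.** For one qubit, $\sum_e(|e\rangle\langle e|)^{\otimes2}$ is the identity plus the swap. Therefore

$$
\phi^\dagger T[z^2]\bar\phi=3^{-n}\sum_{S\subseteq[n]}\langle\phi\otimes\phi|W_S|g\otimes g\rangle,\qquad
W_S=2^{-|S|}\sum_{\operatorname{supp}P\subseteq S}P\otimes P,
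$$

where $W_S$ swaps the qubits in $S$ between the two copies and $P$ ranges over Pauli strings. The sets $S$ and $S^c$ contribute equally, because the full swap fixes $g\otimes g$. The string $P=\mathbf 1$ contributes nothing, because $\phi\perp g$. Hence

$$
\tfrac12\big|\phi^\dagger T[z^2]\bar\phi\big|\le\sum_{P\ne\mathbf 1}\frac{w_P}{d}\,|\langle\phi|Pg\rangle|^2,\qquad
w_P=\sum_{\substack{S\supseteq\operatorname{supp}P\\|S|\le n/2}}\Big(\frac13\Big)^{|S|}\Big(\frac23\Big)^{n-|S|}. \tag{C3}
$$

Writing $|P|$ for the size of the support, the weights satisfy

$$
w_P\le3^{-|P|},\qquad\sum_P\frac{w_P}d=3^{-n}\sum_{|S|\le n/2}2^{|S|}\le(8/9)^{n/2}.
$$

Let $V_{\rm lo}$ and $V_{\rm hi}$ have columns $\sqrt{w_P/d}\,Pg$, for $1\le|P|\le\sqrt n$ and for $|P|>\sqrt n$ respectively. The bound in (C3) is at most $(\|V_{\rm lo}\|^2+\|V_{\rm hi}\|^2)\|\phi\|^2$.

There are $N\le(3n+1)^{\sqrt n}=e^{o(n)}$ strings of low weight. Their Gram matrix $\Gamma_{PP'}=\langle Pg|P'g\rangle/d$ has mean $\mathbf 1$, and each entry has variance $1/d$. So $\mathbb E\|\Gamma-\mathbf 1\|_F^2=N^2/d$. With probability $1-e^{-\Omega(n)}$ we therefore have $\|V_{\rm lo}\|^2\le\|\Gamma\|/3\le(1+\eta)/3$.

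For the strings of high weight, $\mathbb EV_{\rm hi}^\dagger V_{\rm hi}=\operatorname{diag}(w_P)\preceq3^{-\sqrt n}\mathbf 1$ and $\mathbb EV_{\rm hi}V_{\rm hi}^\dagger\preceq(8/9)^{n/2}\mathbf 1$. In the matrix Gaussian bound, $1/s$ thus grows faster than any polynomial in $n$, while $d_1+d_2\le2\cdot4^n$. So $\|V_{\rm hi}\|^2\le\eta$ with probability $1-e^{-\Omega(n)}$.

**Conclusion.** None of these four events depends on $\phi$. On their intersection, $|\phi^\dagger T[z/\bar z]\bar\phi|\le(\frac13+3\eta)\|\phi\|^2$ for all $\phi\perp\psi$. Equation (C1) then gives

$$
v^TIv\ge\big(\tfrac43-6\eta\big)\|\phi\|^2=\big(\tfrac13-\varepsilon\big)\,v^TJv .\qquad∎
$$
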